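\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\dd}{\,\mathsf{d}}
\newcommand{\gauss}{\varphi_\sigma}
\newcommand{\gtv}{\delta_{\mathsf{TV}}^{(\sigma)}}
\newcommand{\nF}[1]{\|#1\|_{\cF}}
\newcommand{\NF}[1]{\Big\|#1\Big\|_{\cF}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimax Rates up to Logarithms for Estimating Smooth Total Variation and Integral Probability Metrics in High Dimensions}
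\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian smoothing makes the empirical measure of a light-tailed distribution converge in total variation (TV) at rate $n^{-1/2}$, but the constant can be exponential in the dimension $d$. We ask whether a better estimator of the smooth TV distance avoids this cost, and show that in the worst case none does. Consider all distributions on a given set, possibly subject to one moment constraint, and any countably generated integral probability metric that is bounded on this class. We prove that the minimax risk of estimating the metric is at least the worst-case empirical approximation error divided by $C\log^2(2n)$, where $C$ is universal. For smooth TV on a set whose diameter exceeds the noise level, the risk equals $\max_{m\le n}\sqrt{m/n}\,p(m)$ up to logarithmic factors. Here $p(m)$ is the best success probability of an $m$-word code from that set over the Gaussian channel. For powers of a compact set and for Euclidean balls of radius proportional to $\sqrt d$, this gives the exact exponent of the risk at every sample size $n=e^{Rd}$, in terms of R\'enyi capacities.
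\end{abstract}

\section{Introduction}

A statistical divergence is useful for learning only to the extent that it can be evaluated from samples. The total variation (TV) distance $\delta_{\mathsf{TV}}$ cannot be estimated uniformly over continuous distributions. This motivates its smooth version $\gtv(P,Q):=\delta_{\mathsf{TV}}(P*\cN_\sigma,Q*\cN_\sigma)$, where $\cN_\sigma:=\cN(0,\sigma^2\mathrm{I}_d)$ has density $\gauss$ \cite{GGNP,GK,HB}. Let $P_n$ be the empirical measure of $n$ independent and identically distributed (i.i.d.) samples from $P$, and put
\[
V(P):=\int_{\R^d}\sqrt{\Var_P(\gauss(y-\cdot))}\dd y .
\]
Goldfeld and Kato \cite{GK} found the limit law of $\sqrt n\,\gtv(P_n,P)$ when $V(P)<\infty$, and proved that
\begin{equation}\label{eq:GK}
\begin{split}
\sup_n\sqrt n\,\E\big[\gtv(P_n,P)\big]&\le V(P)/2,\\
\liminf_{n}\sqrt n\,\E\big[\gtv(P_n,P)\big]&\ge V(P)/\sqrt{2\pi}.
\end{split}
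\end{equation}

The rate in \eqref{eq:GK} is free of $d$, but the constant is not. For $P=\cN_\sigma$, it is within $1$ of $3^{d/4}$. This does not by itself show that smooth TV is hard to estimate, because \eqref{eq:GK} concerns only the empirical measure. A distance is a single number, and it can be much cheaper to estimate than the underlying object. For example, the Euclidean norm of a Gaussian mean can be estimated with error of order $d^{1/4}/\sqrt n$, while the mean itself has error of order $\sqrt{d/n}$. We determine whether a comparable gain is possible for smooth TV.

It is not, and the reason applies to integral probability metrics (IPMs) \cite{Muller} in general. Consider all distributions on a given set, possibly under one moment constraint, and a countably generated IPM that is bounded on this class. Theorem~\ref{thm:main} shows that no estimator improves on the worst-case empirical approximation error by more than a factor $C\log^2(2n)$. The constant is universal, and the bound holds even if one of the two distributions is known. If the approximation error decays as a power of $n$ slower than $n^{-1/2}$, the gain is at most that of replacing $n$ by $n\log n$ (Theorem~\ref{thm:nlogn}). For smooth TV under a support constraint, we express the minimax risk, up to logarithms, through codes for the Gaussian channel (Theorem~\ref{thm:code}). For product sets and balls we then compute its exact exponent as $d\to\infty$ (Theorem~\ref{thm:exp}).

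The closest earlier results treat one metric at a time. Estimation is known to be nearly as hard as approximation for TV on a finite alphabet \cite{VV,JHW}, for certain Besov IPMs \cite{Liang}, and for Wasserstein distances \cite{NWR}. For a general class of test functions, \cite{BDF} relates identity testing to Rademacher complexity, with a quadratic gap. In the Gaussian-smoothed setting, \cite{GGNP} uses a reliable channel code to reduce discrete entropy estimation to differential entropy estimation, and so obtains a lower bound exponential in $d$. The same reduction applies to smooth TV at constant accuracy. It does not reach the constant in \eqref{eq:GK}, which is governed by codes above capacity, whose smoothed atoms overlap heavily. We are not aware of an earlier lower bound that matches this constant, or of one that nearly matches the plug-in error for arbitrary IPMs.

We use the method of two priors with matching moments \cite{LNS,CL,WY}, in the Fourier form familiar from deconvolution \cite{Fan}. That method usually needs a formula for the functional, so that its means under the two priors can be compared. Our argument replaces the formula with an extremal property. We take a perturbation on $m$ atoms that has the largest expected norm for its variance, as in the theory of Rademacher type \cite{MP,LT}. We then make it indistinguishable from a perturbation of almost the same variance on at most $m/2$ atoms. At some dyadic scale the second perturbation must have a noticeably smaller norm.

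Smoothing therefore moves the curse of dimensionality from the rate into the constant, and a different estimator cannot remove it from there. The conclusion is a worst-case one, and it leaves room for gains under structural assumptions such as a parametric model. We also leave a logarithmic gap: the best power of $\log n$ in Theorem~\ref{thm:main} lies between $1/2$ and $2$.

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $\delta_x$ for the point mass at $x$, and $\Poi(\lambda)$ for the Poisson law. Logarithms are natural and $\sup\emptyset=0$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $s_1,s_2,\dots$ are independent uniform signs, independent of everything else.

\section{Minimax Risk Results}

We first treat a general IPM and then specialize to smooth TV. The priors behind the lower bound are constructed in Appendix~\ref{app:priors}.

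\subsection{Integral Probability Metrics}

Let $\cX\subset\R^d$ be a Borel set. Let $\psi:\cX\to[1,\infty)$ be measurable, with $\psi(x_0)=1$ for some $x_0\in\cX$. Let $\cP$ be the class of probability measures $P$ on $\cX$ with $\int\psi\dd P\le2$. The choice $\psi\equiv1$ gives all distributions on $\cX$. The choices $\psi(x)=1+\|x/b\|^q$ and $\psi(x)=e^{\|x/b\|^2}$ on $\R^d$ give moment and sub-Gaussian classes.

Let $\cF$ be a countable class of measurable functions on $\cX$. For a signed measure $\mu$, set
\[
\nF{\mu}:=\sup_{f\in\cF}\Big|\int\big(f-f(x_0)\big)\dd\mu\Big|.
\]
Then $\nF{P-Q}$ is the IPM generated by $\cF$, and $\nF{\delta_{x_0}}=0$. We assume that $\sup_x\nF{\delta_x}/\psi(x)<\infty$, which says that the IPM is bounded on $\cP$. Define
\begin{align*}
\sA_n&:=\sup_{P\in\cP}\E\nF{P_n-P},\\
\sM_n&:=\sup_{Q\in\cP}\inf_{\hat\theta}\sup_{P\in\cP}\E\big|\hat\theta(X_1,\dots,X_n)-\nF{P-Q}\big|,
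\end{align*}
where $X_1,\dots,X_n$ are i.i.d. from $P$. The estimator $\hat\theta$ may be randomized and may depend on $Q$.

The risk $\sM_n$ is nonincreasing in $n$, and the plug-in estimator $\nF{P_n-Q}$ shows that $\sM_n\le\sA_n$. If $Q$ is also observed only through $n$ samples, the minimax risk lies between $\sM_n$ and $2\sA_n$. The results below therefore cover the two-sample problem as well.

\begin{theorem}[Near-optimality of the plug-in estimator]\label{thm:main}
For all $\cX,\psi,\cF$ as above and all $n\ge1$,
\[
\frac{c\,\sA_n}{\log^2(2n)}\le\sM_n\le\sA_n .
\]
\end{theorem}

Besides smooth TV, the theorem applies to the smooth and unsmoothed $1$-Wasserstein distances under a first moment constraint, and to bounded separable classes of neural discriminators. Some logarithmic loss is necessary. For TV on an alphabet of $n$ letters, $\sA_n$ is of order $1$ and $\sM_n$ is of order $(\log n)^{-1/2}$ \cite{JHW}. Under a growth condition, our bound has exactly this strength.

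\begin{theorem}[At most $n\log n$ effective samples]\label{thm:nlogn}
Let $m=\lceil n\log(2n)\rceil$. Suppose that for some $K,\eta>0$,
\begin{equation}\label{eq:growth}
\sqrt k\,\sA_k\le K(k/m)^\eta\sqrt m\,\sA_m,\qquad 1\le k\le m .
\end{equation}
Then $\sM_n\ge c_{K,\eta}\,\sA_m$, where $c_{K,\eta}>0$ depends only on $K$ and $\eta$.
\end{theorem}

Condition \eqref{eq:growth} holds whenever $\sA_k\asymp k^{-a}$ with $0\le a<1/2$. For instance, the theorem recovers the $(n\log n)^{-1/d}$ lower bound of \cite{NWR} for the $1$-Wasserstein distance on $[0,1]^d$, $d\ge3$.

Both theorems are proved through the following quantity.

\begin{definition}[Type profile]
For real $m>0$, let
\[
T(m):=\sup\E\NF{\sum_js_ja_j\delta_{x_j}},
\]
where the supremum is over finite families $(x_j,a_j)\in\cX\times\R$ with $\sum_j\psi(x_j)\le m$ and $\sum_j\psi(x_j)a_j^2\le1$. Such families are called $m$-admissible.
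\end{definition}

The profile is finite and nondecreasing, and it vanishes for $m<1$. By homogeneity, if $\sum_j\psi(x_j)\le m$, then for all real $b_j$,
\begin{equation}\label{eq:hom}
\E\NF{\sum_js_jb_j\delta_{x_j}}\le T(m)\Big(\sum_j\psi(x_j)b_j^2\Big)^{1/2}.
\end{equation}
The effect of a single atom is measured by
\[
D(m):=\sup_{\psi(x)\le m}\frac{\nF{\delta_x}}{\sqrt{\psi(x)}},\qquad
\tau_n:=\sup_{\psi(x)>n}\frac{\nF{\delta_x}}{\psi(x)} .
\]

\begin{lemma}[Elementary comparisons]\label{lem:comp}
For all $m,n\ge1$,
\begin{gather}
\sM_n\ge\frac{cD(m)}{\sqrt{n\vee m}},\qquad\sM_n\ge c\tau_n,\label{eq:two}\\
\frac{cT(n)}{\sqrt n}\le\sA_n\le\frac{10\,T(n)}{\sqrt n}+4\tau_n.\label{eq:AT}
\end{gather}
\end{lemma}

The main step shows that any growth of the profile forces an estimation error.

\begin{proposition}[Lower bound from the profile]\label{prop:key}
Let $m\ge1$, and let $\ell\ge1$ be an integer with $T(2^{-\ell}m)\le T(m)/2$. Then for all $n\ge1$,
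\begin{equation}\label{eq:key}
\sM_n\ge\frac{c\,T(m)}{\ell^{3/2}\sqrt{n\log(2m)+m\ell}} .
\end{equation}
\end{proposition}

The value $\ell=\lfloor\log_2m\rfloor+1$ always qualifies, since then $T(2^{-\ell}m)=0$. Hence
\begin{equation}\label{eq:key2}
\sM_n\ge\frac{c\,T(m)}{\sqrt n\,\log^2(2m)},\qquad1\le m\le n .
\end{equation}

\subsection{Smooth Total Variation Distance}

Smooth TV is the IPM generated by the functions $\mathbf 1_A*\gauss$, with $A$ in a countable algebra that generates the Borel sets. In this subsection $\sM_n$ and $\sA_n$ refer to $\gtv$. Except in Corollary~\ref{cor:mom}, $\cP$ consists of all distributions on $\cX$.

For an integer $m\ge1$, let
\[
p(m):=\sup_{x_1,\dots,x_m\in\cX}\frac1m\int_{\R^d}\max_{j\le m}\gauss(y-x_j)\dd y .
\]
This is the largest probability of correct decoding for $m$ equiprobable messages, with codewords in $\cX$ and additive noise $\cN_\sigma$. Put
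\[
\sB_n:=\max_{1\le m\le n}\sqrt{m/n}\;p(m),
\]
\[
L:=1+\log\int_{\R^d}\sup_{x\in\cX}\gauss(y-x)\dd y\in[1,\infty].
\]
If $\cX$ lies in a ball of radius $r$, then $L\le1+d+r^2/\sigma^2$. This follows from $\|y-x\|^2\ge\|y\|^2/2-\|x\|^2$.

\begin{theorem}[Coding formula for the risk]\label{thm:code}
Suppose that $\cX$ contains two points at distance at least $\sigma$. Let $L_n:=\min\{\log(2n),L\}$. Then for all $d$, $\sigma$ and $n$,
\[
c\,\sB_n/L_n^2\le\sM_n\le\sA_n\le CL_n\sB_n .
\]
\end{theorem}

For sets of radius $O(\sigma\sqrt d)$, this determines the risk within a factor $O(d^3)$, uniformly in $n$. The theorem gives $\sM_n\ge c\sA_n/L^3$. Together with \eqref{eq:GK}, this shows that the integral of Goldfeld and Kato constrains every estimator.

\begin{corollary}[The constant in \eqref{eq:GK} is intrinsic]
Let $\cX$ be bounded and as in Theorem~\ref{thm:code}, and let $V:=\sup_{P\in\cP}V(P)$. Then
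\[
cV/L^3\le\liminf_n\sqrt n\,\sM_n\le\sup_n\sqrt n\,\sM_n\le V/2 .
\]
\end{corollary}

We next fix $\sigma$ and let $d\to\infty$ along two families of sets $\cX_d$. Let $\alpha\in(1,2]$.

\emph{Product sets.} Here $\cX_d=S^d$, where $S\subset\R$ is compact and has at least two points. With the maximum taken over distributions on $S$, let
\[
\sC_\alpha:=\frac{\alpha}{\alpha-1}\log\max_P\int_\R\Big(\int\gauss(y-x)^\alpha\dd P(x)\Big)^{\frac1\alpha}\dd y .
\]

\emph{Balls.} Here $\cX_d=\{x:\|x\|^2\le\gamma\sigma^2d\}$ with $\gamma>0$. Writing $\omega_\alpha:=\alpha\omega+1-\alpha$, let
\[
\sC_\alpha:=\min_{\omega>1-1/\alpha}\Big\{\frac{\alpha\gamma}{2\omega_\alpha}+\frac{\log(\omega^\alpha/\omega_\alpha)}{2(\alpha-1)}\Big\}.
\]

These are the order-$\alpha$ R\'enyi (Augustin) capacities of the constrained Gaussian channel; see \cite{Nak}. Let $\sC$ be its Shannon capacity, which is $\frac12\log(1+\gamma)$ for balls.

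\begin{theorem}[Exact exponents]\label{thm:exp}
For either family of sets, the following hold.
\begin{enumerate}
\item[(i)] If $d\to\infty$ and $d^{-1}\log n\to R\in(0,\infty)$, then
\[
-\frac1d\log\sM_n\to\mathsf{E}(R):=\sup_{1<\alpha\le2}\frac{\alpha-1}{\alpha}(R-\sC_\alpha)_+ .
\]
\item[(ii)] In the same limit, $\liminf\sM_n\ge c$ if $R<\sC$, while $\mathsf{E}(R)>0$ if $R>\sC$.
\item[(iii)] Both $\liminf_n\sqrt n\,\sM_n$ and $\sup_n\sqrt n\,\sM_n$ equal $\exp(d\,\sC_2/2+o(d))$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

Thus a fixed small accuracy costs $e^{d\sC+o(d)}$ samples, and the best possible constant in the parametric rate is set by $\sC_2$. The function $\mathsf{E}$ is the worst-case form of the soft-covering exponent, which describes the error of the empirical measure \cite{YC,Yas}. The new content is that no estimator has a better exponent. Our evaluation of $p(m)$ follows the classical arguments of Arimoto \cite{Ari} and of Dueck and K\"orner \cite{DK}.

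Finally, \cite{GK} shows that the empirical measure loses the parametric rate when $V(P)=\infty$. Over heavy-tailed classes, every estimator loses it.

\begin{corollary}[Heavy tails]\label{cor:mom}
Fix $d$, $\sigma$ and $0<q<d$. Let $\cP$ consist of all $P$ on $\R^d$ with $\int\|x\|^q\dd P\le1$. Then, up to constants depending on $(d,\sigma,q)$,
\[
(n\log(2n))^{-q/(q+d)}\lesssim\sM_n\lesssim n^{-q/(q+d)} .
\]
\end{corollary}

\section{Proofs}

We use symmetrization and the contraction principle for Rademacher sums in their standard forms \cite{LT}. We abbreviate $\psi(x_j)$ to $\psi_j$.

\subsection{Proof of Lemma \ref{lem:comp}}

Fix $x\ne x_0$ and let $Q=\delta_{x_0}$. For $0\le t\le1/\psi(x)$, the law $P^t:=t\delta_x+(1-t)\delta_{x_0}$ is in $\cP$, and $\nF{P^t-Q}=t\nF{\delta_x}$. Take
\[
t=\frac1{4\psi(x)},\qquad h=\frac{1}{4\sqrt{\psi(x)(n\vee\psi(x))}} .
\]
Then $\chi^2(P^{t+h}\|P^t)=h^2/(t(1-t))\le1/(3n)$. By Pinsker's inequality, the $n$-fold products are within $1/2$ in TV. Le Cam's two-point bound gives $\sM_n\ge ch\nF{\delta_x}$, which proves \eqref{eq:two}.

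For the upper bound in \eqref{eq:AT}, fix $P\in\cP$. The restriction of $P_n-P$ to $\{\psi>n\}$ has expected norm at most $2\int_{\psi>n}\nF{\delta_x}\dd P\le4\tau_n$. By symmetrization, the remainder has expected norm at most
\[
\frac2n\,\E\NF{\sum_{i:\psi(X_i)\le n}s_i\delta_{X_i}} .
\]
Split these points greedily into groups of total $\psi$-weight at most $n$. Two consecutive groups weigh more than $n$ together, so the expected number of groups is at most $1+2\int\psi\dd P\le5$. By \eqref{eq:hom}, each group contributes at most $\sqrt n\,T(n)$ to the Rademacher average. This proves the upper bound.

For the lower bound, let $(x_j,a_j)$ be $n$-admissible and put $t_j=(a_j^2+1/n)/2$. Since $\sum_j\psi_jt_j\le1$, the law
\[
P=\sum_jt_j\delta_{x_j}+\Big(1-\sum_jt_j\Big)\delta_{x_0}
\]
is in $\cP$. Let $N_j,N_j'\sim\Poi(nt_j)$ be independent. As $nt_j\ge1/2$, we have $\E|N_j-N_j'|\ge c\sqrt{nt_j}\ge c\sqrt n\,|a_j|$. By symmetry, Jensen's inequality and contraction,
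\begin{align*}
c\sqrt n\,\E\NF{\sum_js_ja_j\delta_{x_j}}
&\le\E\NF{\sum_j(N_j-N_j')\delta_{x_j}}\\
&\le2\,\E\NF{\sum_{i\le N}\delta_{X_i}-nP},
\end{align*}
where $N\sim\Poi(n)$ is independent of the i.i.d. sequence $X_i\sim P$. The last expectation is at most
\[
n\sA_n+\E|N-n|\,\E\nF{\delta_{X_1}}\le n\sA_n+\sqrt{2n}\,D(n).
\]
Finally, \eqref{eq:two} gives $D(n)\le C\sqrt n\,\sM_n\le C\sqrt n\,\sA_n$. \qed

\subsection{Proof of Proposition \ref{prop:key}}

We divide the proof into five steps.

\textbf{Step 1: Reduction to one scale.} We will show that there are universal $\varepsilon_0,C_1>0$ with the following property. If $m\ge1$, $0<\varepsilon\le\varepsilon_0$, $\Omega^2\ge C_1\log(2m)$ and $m\le\varepsilon^2n\Omega^2$, then
\begin{equation}\label{eq:one}
\sM_n\ge\frac{c\,\varepsilon}{\Omega\sqrt n}\Big[T(m)-T(m/2)-C\varepsilon^2T(m)\Big].
\end{equation}

To deduce \eqref{eq:key}, assume $T(m)>0$. By telescoping, some $m'=2^{-j}m$ with $0\le j<\ell$ satisfies
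\[
T(m')-T(m'/2)\ge T(m)/(2\ell).
\]
In particular $m'\ge1$. Take $\Omega^2=C_1\log(2m)$. Take $\varepsilon^2$ to be a small universal multiple of $1/\ell$, so that $\varepsilon\le\varepsilon_0$ and $C\varepsilon^2\le1/(4\ell)$. Apply \eqref{eq:one} with $m'$ and $n'=n+\lceil m/(\varepsilon\Omega)^2\rceil$. Since $\sM_n\ge\sM_{n'}$ and $n'\Omega^2\le C(n\log(2m)+m\ell)$, we obtain \eqref{eq:key}.

\textbf{Step 2: The priors.} Fix an $m$-admissible family $(x_j,a_j)$, indexed by $j\ge1$. It has at most $m$ members. Let $T^*:=\E\nF{\sum_js_ja_j\delta_{x_j}}$.

Under prior $i\in\{0,1\}$, let the $\xi_j$ be i.i.d. copies of the variable $\xi^{(i)}$ from Lemma~\ref{lem:priors} in Appendix~\ref{app:priors}. Write $\E_i$ for the expectation and $v$ for the common second moment. Take $\varepsilon_0\le1/2$ small enough that $v\le2$ and $\PP(\xi^{(0)}\ne0)\le1/3$. Define
\[
\lambda_j:=\Big(\sqrt n\,a_j+\frac{\varepsilon\xi_j}{\Omega}\Big)^2,\qquad
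\Lambda:=20n\,\delta_{x_0}+\sum_j\lambda_j\delta_{x_j}.
\]
The mean measure $\bar\Lambda:=\E_i\Lambda$ does not depend on $i$. Moreover,
\[
\sum_j\psi_j\E_i\lambda_j\le n+m\varepsilon^2v/\Omega^2\le2n .
\]
Hence $\bar N:=\bar\Lambda(\cX)\in[20n,22n]$, and $Q:=\bar\Lambda/\bar N$ is in $\cP$.

Let $P:=\Lambda/\Lambda(\cX)$. By Markov's inequality, the event $G:=\{\sum_j\psi_j\lambda_j\le20n\}$ has probability at least $0.9$ under each prior. On $G$ we have $P\in\cP$.

\textbf{Step 3: Concentration of the distance.} We have $\lambda_j-\E_i\lambda_j=\kappa U_j$, where
\[
U_j:=a_j\xi_j+\beta(\xi_j^2-v),\quad
\kappa:=\frac{2\varepsilon\sqrt n}{\Omega},\quad
\beta:=\frac{\varepsilon}{2\Omega\sqrt n}.
\]
The assumption on $m$ gives $\beta\sqrt m\le\varepsilon^2/2$. Since $\E_i\xi_j^4\le C$, it follows that $\sum_j\psi_j\E_iU_j^2\le C$.

Let $W:=\nF{\sum_jU_j\delta_{x_j}}$. The Efron--Stein inequality gives
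\[
\Var_i(W)\le\sum_j\nF{\delta_{x_j}}^2\,\E_iU_j^2\le CD(m)^2 .
\]
Next,
\[
P-Q=\frac\kappa{\bar N}\Big(\sum_jU_j\delta_{x_j}-P\sum_jU_j\Big).
\]
Here $\E_i(\sum_jU_j)^2\le C$, and on $G$ we have $\nF{P}\le D(m)\int\sqrt\psi\dd P\le\sqrt2D(m)$. With $\theta_i:=\kappa\,\E_iW/\bar N$, we conclude that
\begin{equation}\label{eq:conc}
\E_i\Big[\mathbf 1_G\,\big|\nF{P-Q}-\theta_i\big|\Big]\le C\kappa D(m)/\bar N .
\end{equation}

\textbf{Step 4: Separation of the means.} By symmetrization and \eqref{eq:hom}, the quadratic part of $U_j$ contributes at most
\begin{align*}
\beta\,\E_i\NF{\sum_j(\xi_j^2-v)\delta_{x_j}}
&\le2\beta T(m)\,\E_i\Big(\sum_j\psi_j\xi_j^4\Big)^{1/2}\\
&\le C\varepsilon^2T(m)
\end{align*}
to $\E_iW$. For the linear part, symmetry lets us write $\xi_j=s_j|\xi_j|$. Under prior $1$, Jensen's inequality conditionally on the signs gives
\[
\E_1\NF{\sum_ja_j\xi_j\delta_{x_j}}\ge T^*\,\E|\xi^{(1)}|\ge(1-C\varepsilon^4)T^* .
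\]

Now consider prior $0$, and let $J:=\{j:\psi_j\le\varepsilon^2m\}$. At most $\varepsilon^{-2}$ indices lie outside $J$. By the Cauchy--Schwarz inequality, they contribute at most
\[
\sqrt v\,D(m)\sum_{j\notin J}|a_j|\sqrt{\psi_j}\le\sqrt2\,D(m)/\varepsilon .
\]
The weight $\Psi:=\sum_{j\in J}\psi_j\mathbf 1\{\xi_j\ne0\}$ has mean at most $m/3$, and $\sum_{j\in J}\psi_j^2\le\varepsilon^2m^2$. Hoeffding's inequality gives $\PP_0(\Psi>m/2)\le e^{-1/(18\varepsilon^2)}$.

Condition on the magnitudes $|\xi_j|$ and apply \eqref{eq:hom} to the nonzero terms. The conditional expectation of $\nF{\sum_{j\in J}a_j\xi_j\delta_{x_j}}$ is at most
\[
\Big(\sum_j\psi_ja_j^2\xi_j^2\Big)^{1/2}\Big(T(m/2)+T(m)\mathbf 1\{\Psi>m/2\}\Big).
\]
By Cauchy--Schwarz and $v\le1+C\varepsilon^2$, the mean of this expression is at most
\[
\sqrt v\Big(T(m/2)+e^{-1/(36\varepsilon^2)}T(m)\Big)\le T(m/2)+C\varepsilon^2T(m).
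\]
Combining these estimates,
\begin{equation}\label{eq:gap}
\begin{split}
\E_1W-\E_0W\ge{}&T^*-T(m/2)\\
&-C\varepsilon^2T(m)-CD(m)/\varepsilon .
\end{split}
\end{equation}

\textbf{Step 5: Indistinguishability.} Given $\Lambda$, draw independent counts $N_0\sim\Poi(20n)$ and $N_j\sim\Poi(\lambda_j)$. Under either prior, the counts are also unconditionally independent. By Lemma~\ref{lem:priors}(c), their two joint laws are within $Cme^{-\Omega^2/8}$ in TV. We choose $C_1$ so that $\Omega\ge2$ and this bound is at most $0.1$.

List $N_j$ copies of each $x_j$, $j\ge0$, in uniformly random order. Given $\Lambda$ and the length of the list, the entries are i.i.d. from $P$. By Chebyshev's inequality for $N_0$, the list has at least $n$ entries with probability at least $0.9$.

Let $\hat\theta$ be an estimator of $\nF{P-Q}$ whose worst-case risk over $\cP$ is $\mathsf r$. Apply it to the first $n$ entries, and output $0$ if the list is too short. By \eqref{eq:conc} and Markov's inequality, the event
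\[
|\hat\theta-\theta_i|\le10\big(\mathsf r+C\kappa D(m)/\bar N\big)
\]
has probability at least $0.7$ under prior $i$. Under prior $0$, the two events thus have probabilities at least $0.7$ and $0.6$, so they intersect. Hence $\theta_1-\theta_0\le20(\mathsf r+C\kappa D(m)/\bar N)$.

Take the infimum over $\hat\theta$, and use \eqref{eq:gap} and $\kappa/\bar N\asymp\varepsilon/(\Omega\sqrt n)$. This gives
\begin{multline*}
\frac{\varepsilon}{\Omega\sqrt n}\Big[T^*-T(m/2)-C\varepsilon^2T(m)\Big]\\
\le C\sM_n+\frac{CD(m)}{\Omega\sqrt n}.
\end{multline*}
Since $n\Omega^2\ge n\vee m$, the last term is at most $C\sM_n$ by \eqref{eq:two}. Taking the supremum over admissible families proves \eqref{eq:one}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Apply \eqref{eq:key2} with $m=n$. Together with Lemma~\ref{lem:comp}, it gives
\[
\sA_n\le10\,T(n)/\sqrt n+4\tau_n\le C\log^2(2n)\,\sM_n .
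\]
The bound $\sM_n\le\sA_n$ was noted above. \qed

\subsection{Proof of Theorem \ref{thm:nlogn}}

Note that $m\ge n$. If $\tau_m\ge\sA_m/8$, then $\sM_n\ge\sM_m\ge c\sA_m$ by \eqref{eq:two}. Otherwise, \eqref{eq:AT} gives $T(m)\ge\sqrt m\,\sA_m/20$.

If $2^{-\ell}m\ge1$, apply \eqref{eq:AT} and \eqref{eq:growth} at $k=\lceil2^{-\ell}m\rceil$ to get
\[
T(2^{-\ell}m)\le C\sqrt k\,\sA_k\le CK2^{(1-\ell)\eta}\,T(m).
\]
If $2^{-\ell}m<1$, the left side is zero. Proposition~\ref{prop:key} therefore applies with some $\ell$ that depends only on $K$ and $\eta$. Since $n\log(2m)\le Cm$, it yields $\sM_n\ge c_{K,\eta}T(m)/\sqrt m$, and the result follows. \qed

\subsection{Proof of Theorem \ref{thm:code}}

Write $k_j(y):=\gauss(y-x_j)$. For smooth TV,
\[
\nF{\mu}=\tfrac12\big\|(\mu-\mu(\cX)\delta_{x_0})*\gauss\big\|_1 .
\]

\textbf{Step 1: Lower bound.} Since $\E|\sum_js_jk_j(y)|\ge\max_jk_j(y)$,
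\begin{equation}\label{eq:max}
\E\NF{\sum_{j\le m}s_j\delta_{x_j}}\ge\frac12\Big(\int\max_{j\le m}k_j\dd y-\sqrt m\Big).
\end{equation}
Thus $T(m)\ge(\sqrt m\,p(m)-1)/2$. Some point of $\cX$ is at distance at least $\sigma/2$ from $x_0$, so we also have $T(m)\ge T(1)\ge c$. Together,
\begin{equation}\label{eq:Tp}
T(m)\ge c\sqrt m\,p(m).
\end{equation}
We have $p(1)=1$ and $\sqrt m\,p(m)\le e^L/\sqrt m$. The maximum that defines $\sB_n$ is therefore attained at some $m\le\min\{n,e^{2L}\}$. Applying \eqref{eq:key2} at this $m$ gives $\sM_n\ge c\sB_n/L_n^2$.

\textbf{Step 2: Upper bound.} By symmetrization in $L^1$ and Jensen's inequality,
\begin{equation}\label{eq:sq}
\sA_n\le\frac1n\sup_{x_1,\dots,x_n\in\cX}\int\Big(\sum_{i\le n}k_i^2\Big)^{1/2}\dd y .
\end{equation}
For each $y$, let $k_{(1)}\ge\dots\ge k_{(n)}$ be the ordered values. Then
\[
\Big(\sum_ik_i^2\Big)^{1/2}\le\sum_{j\ge0:\,2^j\le n}2^{j/2}k_{(2^j)} .
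\]
Draw $m_j:=\lceil n2^{-j}\rceil$ indices independently and uniformly from $\{1,\dots,n\}$. For each $y$, at least one of them is among the top $2^j$ with probability at least $1-1/e$. Averaging over this random code gives $\int k_{(2^j)}\dd y\le Cm_jp(m_j)$. Since $2^jm_j\le2n$,
\[
\sA_n\le C\sum_{j\ge0:\,2^j\le n}\sqrt{m_j/n}\;p(m_j).
\]
Each term is at most $\sB_n$, and at most $CL_n$ terms have $m_j\le e^{2L}$. The other terms are bounded by $e^L/\sqrt{nm_j}$, and they sum to at most $C/\sqrt n\le C\sB_n$. \qed

\subsection{Proof of Theorem \ref{thm:exp}}

By scaling, take $\sigma=1$. Let $\varphi$ be the standard normal density on $\R$, and write $\rho:=1-1/\alpha$. For large $d$, Theorem~\ref{thm:code} applies to $\cX_d$, with $L=O(d)$.

\textbf{Step 1: A tilted channel.} For a positive density $w$ on $\R$, define
\begin{align*}
\Delta(x)&:=\frac1{\alpha-1}\log\int\varphi(y-x)^\alpha w(y)^{1-\alpha}\dd y,\\
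u(y|x)&:=\varphi(y-x)^\alpha w(y)^{1-\alpha}e^{-(\alpha-1)\Delta(x)} .
\end{align*}
We claim that there are $w$ and a law $P$ on $\R$ such that
\begin{equation}\label{eq:saddle}
\begin{gathered}
\sum_{i\le d}\Delta(x_i)\le d\,\sC_\alpha\ \text{ for }(x_1,\dots,x_d)\in\cX_d,\\
\int\Delta\dd P=\sC_\alpha,\qquad\int u(y|x)\dd P(x)=w(y).
\end{gathered}
\end{equation}

For product sets, let $P$ maximize $Z:=\int F^{1/\alpha}\dd y$, where $F(y):=\int\varphi(y-x)^\alpha\dd P(x)$. A maximizer exists by weak compactness and dominated convergence. Put $w=F^{1/\alpha}/Z$. The derivative of $Z$ toward $\delta_x$ is nonpositive for each $x\in S$, which gives
\[
\int\varphi(y-x)^\alpha w^{1-\alpha}\dd y\le Z^\alpha=e^{(\alpha-1)\sC_\alpha}.
\]
The $P$-average of the left side equals $Z^\alpha$, so equality holds $P$-almost surely. This gives \eqref{eq:saddle}.

For balls, take $P=\cN(0,\gamma)$, and let $w$ be the $\cN(0,\omega)$ density with $\omega$ the minimizer in the definition of $\sC_\alpha$. A Gaussian integral gives
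\[
\Delta(x)=\frac{\alpha x^2}{2\omega_\alpha}+\frac{\log(\omega^\alpha/\omega_\alpha)}{2(\alpha-1)},
\]
which proves the first two assertions. The output of $u$ under input $P$ is centered Gaussian. The equation $\partial_\omega\int\Delta\dd P=0$ says that its variance is $\omega$, which proves the third.

\textbf{Step 2: Upper bound.} In \eqref{eq:sq}, use $(\sum_ik_i^2)^{1/2}\le(\sum_ik_i^\alpha)^{1/\alpha}$. H\"older's inequality with weight $w^{\otimes d}$ and \eqref{eq:saddle} give
\begin{equation}\label{eq:up}
\sM_n\le\sA_n\le\frac1n\big(ne^{(\alpha-1)d\sC_\alpha}\big)^{1/\alpha}=\big(e^{d\sC_\alpha}/n\big)^{\rho}.
\end{equation}
Together with $\sM_n\le1$, this proves the upper bounds on the risk in (i) and (iii).

\textbf{Step 3: Codes.} Call a pair $(r,b)$ achievable if, for every $\delta>0$ and all large $d$, some $m\ge e^{d(r-\delta)}$ has $p(m)\ge e^{-d(b+\delta)}$. The pair $(0,0)$ is achievable. Since $\cX_d\times\cX_{d'}\subset\cX_{d+d'}$, concatenating codes shows that the achievable pairs form a convex set.

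Let $X\sim P$ and $Y\sim u(\cdot|X)$, and set
\[
r_\alpha:=\E\log\frac{u(Y|X)}{w(Y)},\qquad b_\alpha:=\E\log\frac{u(Y|X)}{\varphi(Y-X)} .
\]
Both logarithms are integrable, because they grow at most quadratically and $(X,Y)$ has Gaussian tails. The definition of $u$ and \eqref{eq:saddle} give
\begin{equation}\label{eq:line}
b_\alpha=\rho(r_\alpha-\sC_\alpha).
\end{equation}

We show that $(r_\alpha,b_\alpha)$ is achievable. This is trivial if $r_\alpha=0$, so let $0<\delta<r_\alpha$. Let $H$ be the set of $(x,y)\in\cX_d\times\R^d$ such that
\[
\frac{u^{\otimes d}(y|x)}{w^{\otimes d}(y)}\ge e^{d(r_\alpha-\delta)},\qquad
\frac{u^{\otimes d}(y|x)}{\varphi^{\otimes d}(y-x)}\le e^{d(b_\alpha+\delta)} .
\]
The mass $P^{\otimes d}(\cX_d)$ equals $1$ for product sets and tends to $1/2$ for balls. By the law of large numbers, $H$ has probability at least $1/3$ under $d$ independent copies of $(X,Y)$, for large $d$. By Markov's inequality and \eqref{eq:saddle}, each section $H_y$ has $P^{\otimes d}(H_y)\le1/m$, where $m:=\lfloor e^{d(r_\alpha-\delta)}\rfloor$.

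Draw $m$ codewords i.i.d. from $P^{\otimes d}$. Decode $y$ as $j$ if the $j$th draw is the only one in $H_y$. Draws outside $\cX_d$ are never decoded, so they can be replaced by any point of $\cX_d$. Averaging the success probability of this code gives
\begin{align*}
p(m)&\ge\Big(1-\frac1m\Big)^{m-1}\iint_H\varphi^{\otimes d}(y-x)\dd y\dd P^{\otimes d}(x)\\
&\ge e^{-d(b_\alpha+\delta)}/(3e).
\end{align*}

\textbf{Step 4: Lower bounds.} The function $p$ is nonincreasing, since one can discard the least reliable codewords. In the limit of part (i), every achievable pair therefore gives
\begin{align*}
\limsup\Big(-\frac1d\log\sB_n\Big)&\le b+\tfrac12(R-r)_+\\
&=\max_{0\le\rho\le1/2}\{b+\rho(R-r)\}.
\end{align*}
Take the infimum over achievable pairs. The minimax theorem lets us exchange it with the maximum over the compact interval. For $\rho>0$, use the pair $(r_\alpha,b_\alpha)$ and \eqref{eq:line}. For $\rho=0$, use $(0,0)$. The resulting bound is at most $\mathsf{E}(R)$, and Theorem~\ref{thm:code} completes the proof of (i).

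For (iii), the pair $(r_2,b_2)$ gives $\sup_m\sqrt m\,p(m)\ge\exp(d\,\sC_2/2-o(d))$. This supremum equals $\lim_n\sqrt n\,\sB_n$, so Theorem~\ref{thm:code} gives the lower bound.

For (ii), let $R<R'<\sC$ and $m=\lceil e^{dR'}\rceil$. The channel coding theorem gives $p(m)\to1$, so $T(m)\ge c\sqrt m$ by \eqref{eq:Tp}. On the other hand, $T(k)\le\sqrt k$ for all $k$, because $\nF{\delta_x}\le1$. Proposition~\ref{prop:key} thus applies with a universal $\ell$. Since $n\log(2m)\le m$ for large $d$, it gives $\sM_n\ge c$.

It remains to check that $\limsup_{\alpha\downarrow1}\sC_\alpha\le\sC$, which gives $\mathsf{E}(R)>0$ for $R>\sC$. For balls, take $\omega=1+\gamma$. For product sets, let $w$ be the capacity-achieving output density. H\"older's inequality gives $\sC_\alpha\le\max_S\Delta$. As $\alpha\downarrow1$, $\Delta(x)$ decreases to the Kullback--Leibler divergence of $\cN(x,1)$ from $w$, which is at most $\sC$ on $S$. The convergence is uniform on $S$ by Dini's theorem. \qed

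\subsection{Proof of Corollary \ref{cor:mom}}

Here $\psi(x)=1+\|x\|^q$, and implicit constants depend on $(d,\sigma,q)$. Let $X\sim P\in\cP$ and $t\ge1$. The region $\|y\|>t$ contributes at most $(P*\cN_\sigma)(\|y\|>t)\lesssim t^{-q}$ to $\E[\gtv(P_n,P)]$. By Cauchy--Schwarz with weight $1+\|y\|^q$, its complement contributes at most
\[
\frac1{\sqrt n}\int_{\|y\|\le t}\sqrt{\E[\gauss(y-X)^2]}\dd y\lesssim\frac{t^{(d-q)/2}}{\sqrt n}.
\]
Taking $t=n^{1/(q+d)}$ gives $\sA_n\lesssim n^{-q/(q+d)}$.

Conversely, take the $k$ points of $\sigma\mathbb Z^d$ nearest to the origin. Their total weight is $\lesssim k^{1+q/d}$, so it is at most $n$ for some $k\asymp n^{d/(q+d)}$. For these points the integral in \eqref{eq:max} is $\gtrsim k$. Choosing $a_j=n^{-1/2}$ gives $T(n)\gtrsim k/\sqrt n$ for large $n$. By \eqref{eq:AT}, $\sA_n\asymp n^{-q/(q+d)}$. Since $q/(q+d)<1/2$, Theorem~\ref{thm:nlogn} applies. \qed

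\appendices

\section{Indistinguishable Poisson Mixtures}\label{app:priors}

The lemma below provides a dense and a sparse perturbation with the same variance. Rare large values make their characteristic functions agree on an interval, and they add little variance. We perturb the square root of the Poisson mean, which keeps the mean nonnegative and makes the bound uniform in the base point.

\begin{lemma}[Dense and sparse priors]\label{lem:priors}
For every $\varepsilon\in(0,1]$ there are symmetric random variables $\xi^{(0)},\xi^{(1)}$ with the following properties.
\begin{enumerate}
\item[(a)] They have the same second moment $v\le1+C\varepsilon^2$, and their fourth moments are at most $C$.
\item[(b)] $\E|\xi^{(1)}|\ge1-C\varepsilon^4$ and $\PP(\xi^{(0)}\ne0)\le\frac14+C\varepsilon^4$.
\item[(c)] For all $r\in\R$ and $\Omega\ge2$, the mixtures $\E[\Poi((r+\varepsilon\xi^{(i)}/\Omega)^2)]$, $i=0,1$, are within $Ce^{-\Omega^2/8}$ in TV.
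\end{enumerate}
\end{lemma}

\begin{proof}
Write $\hat f(\omega)=\int f(t)e^{-\mathrm i\omega t}\dd t$. Fix a real even Schwartz function $g$ such that $0\le\hat g\le1$, $\hat g=1$ on $[-1,1]$, and $\hat g$ has compact support. Let
\[
\nu_1:=\tfrac12(\delta_\varepsilon+\delta_{-\varepsilon}),\qquad
\nu_0:=\tfrac34\delta_0+\tfrac18(\delta_{2\varepsilon}+\delta_{-2\varepsilon}),
\]
and put $\nu:=\nu_1-\nu_0$ and $h:=\nu*g$.

The measure $\nu$ annihilates polynomials of degree at most $3$. By Taylor's theorem, $|h(t)|\le C\varepsilon^4\sup_{|t'|\le2}|g^{(4)}(t+t')|$, so
\[
\int(1+t^4)|h(t)|\dd t\le C\varepsilon^4 .
\]
The function $h$ is even. Since $\hat h=\hat\nu$ near $0$, we also have $\int h\dd t=\int t^2h\dd t=0$.

Let $h_\pm$ be the positive and negative parts of $h$, and let $Z:=1+\int h_+\dd t$. Define $\varepsilon\xi^{(i)}$ to have law $\mu_i$, where
\[
\mu_1:=\frac{\nu_1+h_-\dd t}{Z},\qquad\mu_0:=\frac{\nu_0+h_+\dd t}{Z}.
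\]
These are symmetric probability measures, and (a) and (b) follow from the bounds on $h$.

For (c), consider the entire functions $\pi_k(z):=z^{2k}e^{-z^2}/k!$, $k\ge0$. They satisfy
\[
\sum_k|\pi_k(z)|=e^{|z|^2-\mathrm{Re}(z^2)}=e^{2(\mathrm{Im}\,z)^2}.
\]
Put $A:=\Omega^2/4\ge1$ and $F_k(t):=\pi_k(r+t/\Omega)$, and let
\[
G_k(t):=\tfrac12\big(F_k(t+\mathrm iA)+F_k(t-\mathrm iA)\big).
\]
Then $\sum_k|G_k(t)|\le e^{\Omega^2/8}$ for real $t$. Each $F_k$ is a polynomial times a Gaussian, so a contour shift gives $\hat G_k(\omega)=\cosh(A\omega)\hat F_k(\omega)$. Consequently,
\[
F_k-F_k*g=G_k*\Phi,\qquad\hat\Phi(\omega):=\frac{1-\hat g(\omega)}{\cosh(A\omega)} .
\]
Since $\hat\Phi$ vanishes on $[-1,1]$, we have $\|\hat\Phi\|_2\le CA^{-1/2}e^{-A}$ and $\|\hat\Phi'\|_2\le CA^{1/2}e^{-A}$. The Carlson--Beurling inequality $\|\Phi\|_1^2\le C\|\hat\Phi\|_2\|\hat\Phi'\|_2$ gives $\|\Phi\|_1\le Ce^{-A}$.

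Finally, $\mu_1-\mu_0=(\nu-\nu*g)/Z$ and $g$ is even. Therefore
\begin{align*}
\sum_k\Big|\int F_k\dd(\mu_1-\mu_0)\Big|
&\le\int\sum_k|G_k*\Phi|\dd|\nu|\\
&\le2e^{\Omega^2/8}\|\Phi\|_1\le Ce^{-\Omega^2/8}.
\end{align*}
The left side is twice the TV distance in (c).
\end{proof}

\end{document}
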